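\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries Limits of the stopping rule in\\[2mm]
statistically guided deep learning}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Kohler and Krzy\.zak (2025) fit a linear combination of $K_n$ deep logistic
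networks by gradient descent, and select the stepsize and the number of steps
by a data-dependent doubling rule. We determine what this rule achieves when
$K_n=n^{\kappa+o(1)}$ with $\kappa>1$, the initial input weights are of
polynomial size, and the initial inner weights are of constant to logarithmic
size. For $(p,C)$--smooth regression functions, bounded designs and subgaussian
responses we find the exact exponent of the worst case $L_2$ error. Whenever
this exponent is positive, the design has a density on a cube which is bounded
above and below, and the noise is Gaussian, we show that the rule does not stop
early: with probability tending to one it uses the largest permitted number of
steps. Finally, the minimax exponent can be attained if
$\kappa>\max\{1,(2d+1)/(2p+d)\}$, and cannot be attained if $\kappa$ is below
this threshold. The threshold is less than $3$. It replaces the exponent
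$175(2p+d)^4\lceil\log_2(p+d)\rceil$ known to be sufficient for this estimate.

\section{Introduction}
\label{se1}

\subsection{Scope of this paper}
Before a deep neural network can be trained, its size, its initialization, the
stepsize and the number of gradient descent steps have to be chosen.
Statistical theory provides choices which lead to nearly optimal rates of
convergence, but these choices are often far too expensive to be used. One may
hope to do better by letting the data decide when the training has been long
enough. Kohler and Krzy\.zak (2025) proposed a rule of this kind. In this paper
we ask how many steps their rule really takes, and how small the network can be
made when the rule is used.

\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically
distributed with values in $\R^d\times\R$. An estimate $m_n$ of
$m(x)=\EXP\{Y|X=x\}$ is computed from the $n$ pairs $(X_i,Y_i)$ and is judged
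by its $L_2$ error $\int|m_n(x)-m(x)|^2\PROB_X(dx)$.

\begin{definition}
Write $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. We call $m:\R^d\to\R$
$(p,C)$--smooth if its partial derivatives of order $q$ exist and are H\"older
continuous with exponent $s$ and constant $C$.
\end{definition}

For such functions the minimax rate of the expected $L_2$ error is
$n^{-2p/(2p+d)}$ (Stone (1982)).

\subsection{A data-dependent choice of the number of steps}
The estimate of Kohler and Krzy\.zak (2025) is a linear combination of $K_n$
small networks of depth $L$. Its input weights are drawn from $[-A_n,A_n]$ and
its inner weights from $[-B_n,B_n]$. Gradient descent is run repeatedly. Each
time the stepsize is halved and the number of steps is doubled, up to a cap of
$\lceil(\log n)^cK_n^3\rceil$ steps, until a run passes three tests. One of the
tests demands that the weights stay within distance of order
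$\sqrt{(\log n)/n}$ of the starting vector $\bw^{(0)}$.

Theorem 1 of that paper bounds the expected $L_2$ error by a constant times
\begin{equation}
\label{old}
\EXP\Big\{\inf_{\|\bw-\bw^{(0)}\|\le1/n}\int|f_\bw-m|^2d\PROB_X\Big\}
+\frac{A_n^dB_n^{(L-1)d}}{n^{1-\epsilon}},
\end{equation}
where $f_\bw$ is the network with weight vector $\bw$. Corollary 1 there
deduces the rate $n^{-2p/(2p+d)+\epsilon}$ if $K_n$ grows faster than
$n^{175(2p+d)^4\lceil\log_2(p+d)\rceil}$. The appeal of the rule is that it may
stop long before the cap. In the reported simulations, where $n=100$, it
usually stops after $K_n/2$ steps.

\subsection{Main results}
Let $A_n=n^{\alpha+o(1)}$ and $K_n=n^{\kappa+o(1)}$ with $\alpha>0$ and
$\kappa>1$, let $1\le B_n=O(\log n)$, and let the depth and the width of the
small networks be fixed but arbitrary. Assume that $X$ is bounded, that $m$ is
bounded and that $Y$ is subgaussian. The behaviour of the estimate is governed
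by
\[
D_n=\min\big\{A_n^d,\;K_n^{d/(2d+1)}\big\}.
\]

Our first result says that the rule asymptotically saves no steps. Suppose that
$D_n$ is of smaller polynomial order than $n$, that $X$ has a density on a cube
which is bounded above and below, and that the noise is Gaussian with variance
bounded above and below. Then, with probability tending to one, no run with $t$
steps of size $\lambda$ passes the tests if $\lambda t\ge n^\epsilon/D_n$. All
runs below the cap have $\lambda t=1$, so all of them are rejected. The reason
is that the Gram matrix of the initial networks has many eigenvalues in the
relevant range, and fitting the noise in these directions moves the weights too
far. For large $K_n$ this range lies where the spectrum decays faster than any
power, and matching polynomial bounds on the number of eigenvalues do not
exclude a gap there. We exclude it by a dilation argument.

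Secondly, we enlarge the radius $1/n$ in (\ref{old}) to a multiple of
$\sqrt{(\log n)/n}$, at the price of a factor $\log n$, and we reduce the
second term to $D_n/n^{1-\epsilon}$. In general neither can be improved further
by a power of $n$.

Thirdly, we show that the worst case error for $(p,C)$--smooth regression
functions is $n^{-\rho+o(1)}$, where
\[
\rho=\min\left\{2p\alpha,\;\frac{2p(\kappa-1)}{(d+1-2p)_+},\;
\Big(1-d\cdot\min\Big\{\alpha,\frac{\kappa}{2d+1}\Big\}\Big)_+\right\}.
\]
Hence the minimax exponent is attained precisely if $D_n=n^{d/(2p+d)+o(1)}$,
and the critical exponent for the number of networks is
\[
\kappa^*=\max\Big\{1,\frac{2d+1}{2p+d}\Big\}.
\]
For $p=d=1$ the number of networks drops from $n^{14175}$ to $n^{1+\epsilon}$,
while $n^{1-\epsilon}$ networks do not suffice.

\subsection{Discussion of related results}
The analysis in Kohler and Krzy\.zak (2025) builds on Kohler (2025), where the
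number of steps is fixed in advance and is of order $K_n^3/\log n$. Kohler,
Krzy\.zak and Molinero R\"omer (2026) reduce it to order $K_n^{3/2}/\log n$ and
allow dependent data. Kohler, Molinero R\"omer and Krzy\.zak (2026) use pruned
networks and a line search, and replace $n^\epsilon$ by a power of $\log n$.
These papers give upper bounds, and the exponent of the network size which they
require is unbounded in $p$ and $d$. Zhou et al.\ (2026) obtain optimal kernel
rates for smooth deep networks of polynomial width. We know of no earlier lower
bound on the size or the number of steps needed by the doubling rule.

Early stopping is known to be closely related to ridge regression, see
Raskutti, Wainwright and Yu (2014). A data-dependent stopping rule for random
features and neural networks, based on the discrepancy principle, is given by
Nguyen and M\"ucke (2026). The rule studied here acts like a norm constraint.
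Norm constrained kernel estimates are analyzed by Page and Gr\"unew\"alder
(2019). Li, Soltanolkotabi and Oymak (2019) show in a model with corrupted
labels that fitting the corruption forces the weights to move far.

Several of our tools are known. The comparison of gradient descent with its
linearization and the approximation of the networks by piecewise polynomials
are taken from Kohler (2025). Our treatment of a run which leaves a ball uses
an idea described in Ji, Li and Telgarsky (2021). The Sobolev order $(d+1)/2$
for threshold neurons appears in Bach (2017), and Bietti and Bach (2021) show
for ReLU kernels that depth does not change the order. The first step of
Lemma \ref{le3} is a ridge representation with deconvolution, as in Fu and Wang
(2026), and Lemma \ref{le7} is the sampling argument of Rahimi and Recht (2008)
with a truncation. Rapidly decaying eigenvalues of fixed translation invariant
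kernels are studied by Widom (1964) and Belkin (2018). Our kernel depends on
$n$ and is not translation invariant, and we do not use a formula for it.

\subsection{Notation}
We set $z_+=\max\{z,0\}$, $T_\beta z=\max\{-\beta,\min\{z,\beta\}\}$, and
$z/0=\infty$ for $z>0$. Euclidean norms and operator norms are denoted by
$\|\cdot\|$. We fix $R\ge1$ and put $\Omega=[-R,R]^d$ and
$\Omega'=[-2R,2R]^d$. The supremum norm on $\Omega$ is $\|\cdot\|_\infty$ and
the norm of $L_2(\mu)$ is $\|\cdot\|_\mu$. A subset of $\R^d$ in place of $\mu$
stands for Lebesgue measure on this set. The empirical measure of the $X_i$ is
$\mu_n$, and $\|Y-f\|_n^2=\frac1n\sum_i|Y_i-f(X_i)|^2$.

The letter $c$ denotes positive constants and $\ell_n$ denotes terms of the
form $c(\log n)^{c'}$. Both may change from one occurrence to the next and may
depend on all quantities which are fixed as $n\to\infty$. An event holds
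\emph{with overwhelming probability} (w.o.p.) if its complement has probability
$O(n^{-M})$ for every $M$.

\subsection{Outline}
Section \ref{se2} defines the estimate, Section \ref{se3} states the results,
and Section \ref{se4} proves them.

\section{Definition of the estimate}
\label{se2}

\subsection{Topology of the network}
Let $\sigma(z)=1/(1+e^{-z})$ and fix $L,r\in\N$. For $j=1,\dots,r$ and
$l=2,\dots,L$ put
\[
g_j^{(1)}(x)=\sigma(u_j^Tx+u_{j,0}),\qquad
g_j^{(l)}(x)=\sigma\Big(\sum_{i=1}^rv_{j,i}^{(l-1)}g_i^{(l-1)}(x)
+v_{j,0}^{(l-1)}\Big).
\]
Collect the input weights, including the biases $u_{j,0}$, in $u$ and the inner
weights in $v$. Write $\theta=(u,v)$ and $g(x,\theta)=g_1^{(L)}(x)\in[0,1]$.
The whole network is
\[
f_\bw(x)=\sum_{k=1}^{K_n}a_k\,g(x,\theta_k),\qquad
\bw=(a,\theta_1,\dots,\theta_{K_n}).
\]

\subsection{Initialization of the weights}
Let $\nu$ be the uniform distribution on
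$[-A_n,A_n]^{\dim u}\times[-B_n,B_n]^{\dim v}$. In the starting vector
$\bw^{(0)}$ we have $a=0$, and the $\theta_k^{(0)}$ are drawn from $\nu$
independently of each other and of the data. Unless stated otherwise we assume
\begin{equation}
\label{par}
A_n=n^{\alpha+o(1)},\quad K_n=n^{\kappa+o(1)},\quad 1\le B_n\le c_1\log n,
\qquad\alpha>0,\quad\kappa>1.
\end{equation}

\subsection{Gradient descent}
Let $F_n(\bw)=\|Y-f_\bw\|_n^2$. A run with stepsize $\lambda$ and $t$ steps
computes $\bw^{(j+1)}=\bw^{(j)}-\lambda\nabla F_n(\bw^{(j)})$ for $0\le j<t$.
It \emph{passes the tests} if
\begin{align}
\frac1t\sum_{j<t}\lambda\|\nabla F_n(\bw^{(j)})\|^2&\le\frac{c_2}{n},
\label{t1}\\
F_n(\bw^{(t)})&\le\frac1t\sum_{j<t}F_n(\bw^{(j)})+\frac{c_2}{n},\label{t2}\\
\max_{j\le t}\|\bw^{(j)}-\bw^{(0)}\|&\le\delta_n:=\sqrt{\frac{c_2\log n}{n}}.
\label{t3}
\end{align}

\subsection{Choice of the stepsize and the number of gradient descent steps}
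Fix $t_{min}\in\N$ and an integer cap $\bar t_n\ge6K_n$ which grows at most
polynomially. Round $i=0,1,\dots$ is a run with
\[
\hat t_i=2^it_{min},\qquad\lambda=1/\hat t_i,\qquad
t=\min\{\hat t_i,\bar t_n\}.
\]
The last round is a fixed one with $n\bar t_n/2\le\hat t_i\le2n\bar t_n$, so
there are $O(\log n)$ rounds. They may use independent starting vectors or a
common one. We select the first round which passes the tests, or the last round
if none does, and denote its stepsize and number of steps by $\lambda_n$ and
$t_n$.

For $\bar t_n=\lceil(\log n)^cK_n^3\rceil$ this is the rule of Subsection 2.4
in Kohler and Krzy\.zak (2025). Their text also allows a round to be aborted
once it is certain to fail, which does not affect the selection. Two exit
conditions in their pseudo code differ from the text, and we follow the text.

\subsection{Definition of the estimate}
With the final weight vector of the selected round and $\beta_n=c_3\log n$ we
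set $m_n=T_{\beta_n}f_{\bw^{(t_n)}}$. The constants $c_1,c_2,c_3>0$ are
arbitrary.

\section{Number of steps and rate of convergence}
\label{se3}
Fix $c_4,C>0$. Let $\PP$ be the class of distributions of $(X,Y)$ with
$X\in\Omega$ a.s., $\EXP e^{c_4Y^2}\le2$ and $\|m\|_\infty\le C$. Let
$\PP(p,C)$ be the subclass in which $m$ is $(p,C)$--smooth. Put
\[
\alpha_1=\min\Big\{\alpha,\frac{\kappa-1}{(d+1-2p)_+}\Big\},\qquad
\alpha_2=\min\Big\{\alpha,\frac{\kappa}{2d+1}\Big\}.
\]
Then $D_n=n^{d\alpha_2+o(1)}$ and $\rho=\min\{2p\alpha_1,(1-d\alpha_2)_+\}$.

\subsection{The number of gradient descent steps}

\begin{theorem}
\label{th1}
Assume (\ref{par}) and $d\alpha_2<1$. Let $X\in\Omega$ have a density which is
bounded away from zero and infinity on $\Omega$, and let
$Y=m(X)+\varsigma(X)Z$. Here $m$ is bounded, $\varsigma$ is bounded away from
zero and infinity, and $Z$ is standard normal and independent of $X$. Then for
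every $\epsilon>0$, w.o.p.\ no run from $\bw^{(0)}$ with
$\lambda t\ge n^\epsilon/D_n$ passes the tests. In particular, w.o.p.
\[
t_n=\bar t_n\qquad\mbox{and}\qquad\lambda_nt_n<n^\epsilon/D_n.
\]
\end{theorem}

\rem{1} By Theorem \ref{th3} below, $d\alpha_2<1$ holds if and only if the
worst case error tends to zero at some polynomial rate. After passing to
subsequences along which $\log K_n/\log n$ converges, Theorem \ref{th1} covers
all parameters allowed in Corollary 1 of Kohler and Krzy\.zak (2025). With
their cap, the rule thus eventually takes more steps than the deterministic
choice in Kohler (2025). The distribution used in their simulations satisfies
our assumptions. Since Theorem \ref{th1} is asymptotic, it does not conflict
with what they observe for $n=100$.

\subsection{A general error bound}

\begin{theorem}
\label{th2}
Assume (\ref{par}) and let $\epsilon>0$. For large $n$ and all distributions in
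$\PP$,
\[
\EXP\|m_n-m\|_{\PROB_X}^2\le c\cdot\left(\log n\cdot
\EXP\Big\{\inf_{\|\bw-\bw^{(0)}\|\le\delta_n/4}\|f_\bw-m\|_{\PROB_X}^2\Big\}
+\frac{D_n}{n^{1-\epsilon}}\right).
\]
The factor $\log n$ can be omitted if all rounds use the same starting vector.
\end{theorem}

\subsection{Rate of convergence in case of a $(p,C)$--smooth regression
function}

\begin{theorem}
\label{th3}
Assume (\ref{par}) and let $p>0$. Then
\[
\sup_{\PP(p,C)}\EXP\|m_n-m\|_{\PROB_X}^2=n^{-\rho+o(1)}.
\]
If $2p\alpha_1\le1$, there is a distribution in $\PP(p,C)$, independent of $n$
and with $X$ uniform on $\Omega$, for which the expected $L_2$ error is at
least $n^{-2p\alpha_1-o(1)}$.
\end{theorem}

\begin{corollary}
\label{co1}
Let $p>0$ and $\kappa^*=\max\{1,(2d+1)/(2p+d)\}$.

\noindent\textbf{a)} Under (\ref{par}), the worst case error over $\PP(p,C)$ is
$n^{-2p/(2p+d)+o(1)}$ if and only if $\alpha_2=1/(2p+d)$. This holds in
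particular for $\alpha=1/(2p+d)$ and every $\kappa>\kappa^*$.

\noindent\textbf{b)} Assume (\ref{par}) with $\kappa>1$ replaced by
$0\le\kappa<\kappa^*$. Then there are $\epsilon>0$ and a fixed distribution in
$\PP(p,C)$ for which the expected $L_2$ error exceeds
$n^{-2p/(2p+d)+\epsilon}$ for all large $n$.

\noindent\textbf{c)} Assume (\ref{par}) and $\alpha_2=1/(2p+d)$, and consider a
distribution in $\PP(p,C)$ as in Theorem \ref{th1}. Then w.o.p.\
$t_n=\bar t_n$, and $\log(\lambda_nt_n)/\log n\to-d/(2p+d)$ in probability.
\end{corollary}

\rem{2} For distributions as in c), the critical exponent for the number of
steps is therefore $3\kappa^*$ with the original cap. The cap $6K_n$ gives the
same error exponent and lowers the critical exponent to $\kappa^*$.

\rem{3} The radius in Theorem \ref{th2} cannot be replaced by
$n^{-1/2+\gamma}$ for any $\gamma>0$. Indeed, let $2p<d+1$, $\alpha=1/(2p+d)$
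and $1<\kappa<\kappa^*$. Then $\alpha_1<\alpha$ and
$\rho=2p\alpha_1<1-d\alpha_2$. With the larger radius, the first step of the
proof of Theorem \ref{th3} would work with $N=n^{\alpha_1+\gamma'}$ for a small
$\gamma'>0$, and this would contradict Theorem \ref{th3}. The third step of
that proof has $m=0$. It shows that for $d\alpha_2\le1$ the term $D_n$ cannot
be reduced by a power of $n$ uniformly over $\PP$. The design used there is
discrete and depends on $n$.

\rem{4} Our lower bounds concern the rule of Section \ref{se2}, not every way
of training these networks. We do not determine the factors $n^{o(1)}$, and we
leave the boundary case $\kappa=\kappa^*=1$ open.

\section{Proofs}
\label{se4}
Throughout, $n$ is sufficiently large, and we drop the index $n$ from
$A,B,K,D,\beta$ and $\delta$. We write
\[
h_a(x)=\sum_{k=1}^Ka_k\,g(x,\theta_k^{(0)}),\qquad
S\phi(x)=\int\phi(\theta)g(x,\theta)\,\nu(d\theta)\quad(\phi\in L_2(\nu)).
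\]
Thus $h_a=f_\bw$ for a vector $\bw$ with $\|\bw-\bw^{(0)}\|=\|a\|$. Put
$F_0=F_n(\bw^{(0)})=\frac1n\sum_iY_i^2$. By Markov's inequality, the event
\[
E_n=\{F_0\le1/c_4\mbox{ and }\max_i|Y_i|\le\beta\}
\]
fails with probability at most $(2/e)^n+2ne^{-c_4\beta^2}$. So it holds w.o.p.,
uniformly over $\PP$. The distributions of Theorem \ref{th1} belong to $\PP$
for suitable $c_4$ and $C$.

\subsection{Auxiliary results for the proof of Theorem \ref{th1}}

\begin{lemma}
\label{le1}
\textbf{a)} Fix $\varrho>0$. For $x\in\Omega$ and
$\|\bw-\bw^{(0)}\|\le\varrho$,
\[
\|\nabla_\bw^2f_\bw(x)\|\le\ell_n,\quad
\|\nabla_\bw f_\bw(x)\|\le\sqrt K+\ell_n,\quad
|f_\bw(x)-h_a(x)|\le\ell_n\|\bw-\bw^{(0)}\|^2.
\]
\textbf{b)} Fix $\gamma,M>0$ and divide $\Omega$ into $J^d$ congruent cubes,
$J=\lceil An^\gamma\rceil$. There is a fixed $k$ such that for all $\theta$ in
the support of $\nu$ the function $g(\cdot,\theta)$ differs on $\Omega$ by at
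most $n^{-M}$ from its piecewise Taylor polynomial of degree $k$. We denote the
space of all piecewise polynomials of degree at most $k$ by $\mathcal V$.

\noindent\textbf{c)} Divide $\Omega'$ into $N^d$ congruent cubes $I$ with
centres $x_I$, and put
$\omega_I(\theta)=\sup_{x\in I}|g(x,\theta)-g(x_I,\theta)|$. Then
$\int\omega_I^2\,d\nu\le\ell_n/N$.
\end{lemma}

\pf The derivatives of $\sigma$ are bounded and the inner weights are
$O(\log n)$. By the chain rule, the derivatives of $g$ of a fixed order $k$ are
therefore bounded by $\ell_n$ if they are taken in $\theta$, and by
$\ell_nA^k$ if they are taken in $x$.

The Hessian of $\bw\mapsto f_\bw(x)$ is block diagonal, with one block of fixed
size for each $(a_k,\theta_k)$. This gives the first bound in a). The other two
follow, because the linear Taylor polynomial at $\bw^{(0)}$ is $h_a$. In b) the
Taylor remainder is at most $\ell_nn^{-\gamma(k+1)}$.

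For c) put $y=2dRA/N$ and $z_j=u_j^Tx_I+u_{j,0}$. As $g$ is an
$\ell_n$--Lipschitz function of the outputs of the first layer,
\[
\omega_I^2\le\omega_I\le\ell_n\sum_{j=1}^r
\big(\sigma(z_j+y)-\sigma(z_j-y)\big).
\]
The integral of the $j$-th summand over $u_{j,0}\in\R$ is $2y$. So its mean is
at most $y/A$. \eop

Next we analyze accepted and rejected rounds. With the starting vector of
round $i$ define
\[
\Delta_i=\min_{\|\bw-\bw^{(0)}\|\le\delta/4}F_n(\bw)
-\min_{\|\bw-\bw^{(0)}\|\le2\delta}F_n(\bw)\ge0.
\]

\begin{lemma}
\label{le2}
On $E_n$ the following holds.

\noindent\textbf{a)} If a run passes the tests, then for all $\bw^*$
\[
F_n(\bw^{(t)})\le F_n(\bw^*)
+\Big(\frac1{2\lambda t}+\ell_n\Big)\|\bw^*-\bw^{(0)}\|^2+\frac{\ell_n}{n}.
\]
\textbf{b)} The selected round passes the tests, and
$\delta^2/(\lambda_nt_n)\le8\max_i\Delta_i+\ell_n/n$.

\noindent\textbf{c)} The selected round satisfies (\ref{t3}) also if
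$0\le\kappa\le1$.
\end{lemma}

\pf In the \emph{first step of the proof} we show a). Let $\bw$ and $\bw^*$ be
within distance one of $\bw^{(0)}$, and let $F_n(\bw^*)\le F_0$. Convexity of
the square and Lemma \ref{le1} a) yield
\begin{align*}
F_n(\bw)+\nabla F_n(\bw)^T(\bw^*-\bw)
&\le\|Y-f_\bw-\nabla_\bw f_\bw^T(\bw^*-\bw)\|_n^2\\
&\le\big(F_n(\bw^*)^{1/2}+\ell_n\|\bw^*-\bw\|^2\big)^2\\
&\le F_n(\bw^*)+\ell_n\|\bw^*-\bw\|^2.
\end{align*}
Suppose that $\bw^{(0)},\dots,\bw^{(s-1)}$ are within distance $\delta$ of
$\bw^{(0)}$. Expanding $\|\bw^{(j+1)}-\bw^*\|^2$ and summing over $j<s$ gives
\begin{align}
2\lambda\sum_{j<s}\big(F_n(\bw^{(j)})-F_n(\bw^*)\big)
&\le\|\bw^{(0)}-\bw^*\|^2-\|\bw^{(s)}-\bw^*\|^2
+\lambda^2\sum_{j<s}\|\nabla F_n(\bw^{(j)})\|^2\nonumber\\
&\quad+\lambda s\,\ell_n\big(\delta^2+\|\bw^*-\bw^{(0)}\|^2\big).
\label{basic}
\end{align}
Take $s=t$, divide by $2\lambda t$, and use (\ref{t1}) and (\ref{t2}). This
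proves a) for these $\bw^*$, among them $\bw^{(0)}$. Every other $\bw^*$
satisfies $F_0\le F_n(\bw^*)+\|\bw^*-\bw^{(0)}\|^2/c_4$, so a) holds for it
too.

In the \emph{second step of the proof} we consider a round with
$\hat t_i\ge\bar t_n/2$, so that $\lambda\le1/(3K)$ and $t\ge3K$. On the ball
of radius $\varrho=\sqrt{2/c_4}+1$ around $\bw^{(0)}$ we have
$|f_\bw|\le\varrho\sqrt K$, and hence
\[
\|\nabla^2F_n\|\le2(\sqrt K+\ell_n)^2+2\ell_n(\varrho\sqrt K+\sqrt{F_0})
\le1/\lambda.
\]
A step from a point of this ball with $F_n\le F_0$ has length at most
$2\lambda(\sqrt K+\ell_n)\sqrt{F_0}\le\delta$. Since $\lambda t\le1$, induction
on $j$ now shows that the iterates stay in the ball and that
\begin{equation}
\label{desc}
F_n(\bw^{(j+1)})\le F_n(\bw^{(j)})-\frac\lambda2\|\nabla F_n(\bw^{(j)})\|^2,
\qquad\|\bw^{(j+1)}-\bw^{(0)}\|^2\le2\lambda(j+1)F_0.
\end{equation}
Here the second inequality follows from the first ones by the Cauchy--Schwarz
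inequality. Thus (\ref{t2}) holds, and so does (\ref{t1}), because
$2F_0/t\le c/K\le c_2/n$. In the last round $\lambda t\le2/n$, so (\ref{t3})
holds there as well. In that round $\lambda\le1/(3nK)$, and therefore the
bounds leading to (\ref{desc}) are valid for every $K\ge1$. This proves c) and
the first claim of b).

In the \emph{third step of the proof} we show the inequality in b). It is
trivial if $\lambda_nt_n=1$. Otherwise the selected round has
$\hat t>\bar t_n$. The preceding round $i$ is then covered by the second step,
violates (\ref{t3}), and has $\lambda t\le2\lambda_nt_n$. In round $i$ let $s$
be the first index with $\|\bw^{(s)}-\bw^{(0)}\|>\delta$. This distance is at
most $2\delta$. Let $\bw^*$ attain the first minimum in $\Delta_i$. Then
$\|\bw^{(s)}-\bw^*\|^2-\|\bw^{(0)}-\bw^*\|^2\ge\delta^2/2$, and (\ref{basic})
and (\ref{desc}) give
\[
\frac{\delta^2}{2}\le2\lambda\sum_{j<s}\big(F_n(\bw^*)-F_n(\bw^{(j+1)})\big)
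+\lambda s\,\ell_n\delta^2\le\lambda t\,(2\Delta_i+\ell_n\delta^2).
\]
The assertion follows. \eop

The next lemma describes functions in the range of $S$. Let
$\|h\|_{H^s}^2=\int(1+\|y\|^2)^s|\hat h(y)|^2dy$, where $\hat h$ is the Fourier
transform, and let $H=H^{(d+1)/2}$. Fix a smooth $\psi:\R^d\to[0,1]$ which is
supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$.
For a finitely supported real family $z=(z_j)_{j\in\mathbb Z^d}$ put
\[
\psi_{N,z}(x)=\sum_jz_j\,\psi(Nx-j).
\]

\begin{lemma}
\label{le3}
Fix $\epsilon,\gamma,M>0$.

\noindent\textbf{a)} If $h\in H$ is real and $\hat h(y)=0$ for $\|y\|>A$, there
is $\phi\in L_2(\nu)$, depending linearly on $h$, with
$\|\phi\|_\nu^2\le n^\epsilon\|h\|_H^2$ and
$\sup_{\Omega'}|S\phi-h|\le n^{-M}\|h\|_H$.

\noindent\textbf{b)} If $1\le N\le An^{-\gamma}$, there is a linear map
$z\mapsto\phi_z$ with $\|\phi_z\|_\nu^2\le n^\epsilon N\|z\|^2$ and
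$\sup_{\Omega'}|S\phi_z-\psi_{N,z}|\le n^{-M}\|z\|$.
\end{lemma}

\pf In the \emph{first step of the proof} we show a) for $L=1$. Fourier
inversion in polar coordinates gives $h(x)=\int h_e(e^Tx)\,de$, where $de$ is
surface measure on the unit sphere (counting measure if $d=1$) and
\[
h_e(z)=\frac1{2(2\pi)^d}\int_{-A}^A\hat h(\tau e)|\tau|^{d-1}
\exp(i\tau z)\,d\tau.
\]
Plancherel's theorem yields $\int\|h_e'\|_\R^2\,de\le c\|h\|_H^2$.

Put $R_1=2R\sqrt d+1$ and $s_0=A/(2R_1)$, and let $s\in[s_0,2s_0]$. The Fourier
transform of $s\sigma'(s\,\cdot)$ is $(\pi\tau/s)/\sinh(\pi\tau/s)$, which is
at least $c$ for $|\tau|\le A$. Dividing by it, we obtain a real function
$\xi_{e,s}$ with $h_e'=\xi_{e,s}*s\sigma'(s\,\cdot)$ and
$\|\xi_{e,s}\|_\R\le c\|h_e'\|_\R$. Hence
\[
h_e(z)-h_e(0)=\int_\R\xi_{e,s}(y)\big[\sigma(s(z-y))-\sigma(-sy)\big]\,dy.
\]
For $|z|\le R_1-1$ and $|y|\ge R_1$ the bracket is at most
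$\exp(-s(|y|-R_1+1))$ in absolute value. So on $\Omega'$, up to an error of at
most $c\exp(-s_0)\|h\|_H$, the value $h(x)$ equals
\[
c_h+\frac1{s_0}\int_{s_0}^{2s_0}\!\!\int\!\!\int_{-R_1}^{R_1}
\xi_{e,s}(y)\,\sigma(se^Tx-sy)\,dy\,de\,ds.
\]
The number $c_h$ collects $h(0)$ and the terms with $\sigma(-sy)$. It is linear
in $h$, and $|c_h|\le c\|h\|_H$ because $(d+1)/2>d/2$.

The map $(s,e,y)\mapsto(u_1,u_{1,0})=(se,-sy)$ is one-to-one into
$[-A,A]^{d+1}$. In these coordinates the uniform distribution on the cube has
density $s^d/(2A)^{d+1}\ge c/s_0$. So the triple integral, including its factor
$1/s_0$, equals $\int\phi_0(u_1,u_{1,0})g_1^{(1)}(x)\,d\nu$ with
$\|\phi_0\|_\nu\le c\|h\|_H$. By symmetry $\int g_1^{(1)}(x)\,d\nu=1/2$, so we
can include $c_h$ by adding $2c_h$ to $\phi_0$.

In the \emph{second step of the proof} we treat $L\ge2$. Define $v^*$ by
$v_{1,1}^{(l)}=1/2$ for $2\le l\le L-1$, all other entries being zero. At
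$v=v^*$ the layers $2,\dots,L$ have constant outputs, and
$\partial g/\partial v_{1,1}^{(1)}=c_Lg_1^{(1)}(x)$ with a constant $c_L>0$.
Choose a polynomial $\chi$ on $[-1,1]^{\dim v}$ such that
$\int\chi(z)P(z)\,dz=(\partial P/\partial z_{1,1}^{(1)})(0)$ for all
polynomials $P$ of degree at most $k$. For $\eta=n^{-\zeta}$, Taylor's formula
gives, uniformly in $x$ and $u$,
\[
\Big|\frac1{c_L\eta}\int\chi(z)\,g(x,(u,v^*+\eta z))\,dz-g_1^{(1)}(x)\Big|
\le\ell_n\eta^k.
\]
The first term is the mean of $\phi_1(v)g(x,(u,v))$ for $v$ uniform on
$[-B,B]^{\dim v}$, where $|\phi_1|\le\ell_n\eta^{-1-\dim v}$. Choose first
$\zeta$ small and then $k$ large, and take $\phi=\phi_0\phi_1$.

In the \emph{third step of the proof} we show b). We have
$\|\psi_{N,z}\|_{H^s}^2\le cN^{2s-d}\|z\|^2$. For integers $s$ this holds
because the supports are disjoint, and for other $s>0$ it follows by H\"older's
inequality. In particular $\|\psi_{N,z}\|_H^2\le cN\|z\|^2$. By the
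Cauchy--Schwarz inequality, deleting the frequencies $\|y\|>A$ changes
$\psi_{N,z}$ uniformly by at most $c(N/A)^{s-d/2}\|z\|$ for $s>d/2$. Take $s$
large and apply a) to the remaining function. \eop

The main ingredient of Theorem \ref{th1} concerns the Gram matrix
\[
\Gamma=\Big(\frac1n\sum_{k=1}^K
g(X_i,\theta_k^{(0)})\,g(X_j,\theta_k^{(0)})\Big)_{1\le i,j\le n}.
\]

\begin{lemma}
\label{le4}
Under the assumptions of Theorem \ref{th1}, for every sufficiently small
$\gamma>0$, w.o.p.\ $\Gamma$ has at least $Dn^{-\gamma}$ eigenvalues in
$[Dn^{-3\gamma},Dn^{-2\gamma}]$.
\end{lemma}

\pf For a finite measure $\mu$ on $\Omega'$ the operator
$S:L_2(\nu)\to L_2(\mu)$ is Hilbert--Schmidt. Let $\M(\mu,s)$ be the number of
eigenvalues of $S^*S$ which exceed $s$. It is the largest dimension of a
subspace on which $\|S\phi\|_\mu^2>s\|\phi\|_\nu^2$ for all $\phi\ne0$.

In the \emph{first step of the proof} we show that it suffices to prove w.o.p.
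\begin{equation}
\label{goal}
\M(\mu_n,s_*n^{-\gamma/2})\ge\M(\mu_n,s_*)+Dn^{-\gamma},
\qquad\mbox{where }s_*=\frac{Dn^{-2\gamma}}{4K}.
\end{equation}
We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4): if $W_k$
are independent centred symmetric $n\times n$ matrices with $\|W_k\|\le b$ and
$\|\sum\EXP W_k^2\|\le b'$, then
$\PROB\{\|\sum W_k\|\ge y\}\le2n\exp(-y^2/(2b'+2by/3))$.

Given the $X_i$, the matrix $\Gamma$ is a sum of $K$ independent positive
semidefinite matrices of norm at most one. The nonzero eigenvalues of its mean
$\bar\Gamma$ are $K$ times those of $S^*S$ for $\mu=\mu_n$. Let
$\Lambda=(\log n)^2$ and multiply the centred summands on both sides by
$(\bar\Gamma+\Lambda\,\mathrm{Id})^{-1/2}$. The inequality applies with
$b=b'=1/\Lambda$ and $y=1/2$. So w.o.p.
\[
(\bar\Gamma-\Lambda\,\mathrm{Id})/2\le\Gamma\le
(3\bar\Gamma+\Lambda\,\mathrm{Id})/2
\]
in the semidefinite order. Consequently the $j$-th eigenvalues of $\Gamma$ and
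$\bar\Gamma$ differ by a factor of at most $4$ if the latter is at least
$2\Lambda$. For small $\gamma$ this applies to all eigenvalues counted by the
difference in (\ref{goal}).

In the \emph{second step of the proof} we show
\begin{equation}
\label{count}
\M(\mu,s)\le\ell_n\,s^{-d/(d+1)}\qquad
\mbox{if }\mu(\Omega')\le1\mbox{ and }0<s\le1.
\end{equation}
Replace $g(x,\theta)$ by $g(x_I,\theta)$ on each cube of Lemma \ref{le1} c).
This yields an operator of rank at most $N^d$ whose squared Hilbert--Schmidt
distance from $S$ is at most $\ell_n/N$. Hence $\M(\mu,s)\le N^d+\ell_n/(Ns)$.
Take $N=\lceil s^{-1/(d+1)}\rceil$.

In the \emph{third step of the proof} we show (\ref{goal}) if
$\kappa/(2d+1)<\alpha$. Here $\alpha_2<\min\{\alpha,1/d\}$ and
$s_*=n^{-(d+1)\alpha_2-2\gamma+o(1)}$. Let
\[
N=\big\lceil n^{\alpha_2+9\gamma/(4d+4)}\big\rceil.
\]
For small $\gamma$ both $A/N$ and $n/N^d$ grow polynomially. By Chernoff's
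bound, w.o.p.\ each of the cubes $(j+[-\frac14,\frac14]^d)/N$ with
$j\in\{0,\dots,N-1\}^d$ has $\mu_n$--measure at least $cN^{-d}$. For $z\ne0$
supported on these indices, Lemma \ref{le3} b) with $\epsilon=\gamma/8$ gives
\[
\|S\phi_z\|_{\mu_n}^2\ge cN^{-d}\|z\|^2
\ge cn^{-\gamma/8}N^{-d-1}\|\phi_z\|_\nu^2
>s_*n^{-\gamma/2}\|\phi_z\|_\nu^2.
\]
So the left-hand side of (\ref{goal}) is at least $N^d$. By (\ref{count}) the
right-hand side is $o(N^d)$.

From now on let $\alpha\le\kappa/(2d+1)$, so that $\alpha=\alpha_2<1/d$. Put
\[
M=\kappa+2,\quad\zeta=\frac{\gamma}{12d},\quad\eta=n^{-\zeta},\quad
N=\lfloor An^{-\zeta}\rfloor,\quad\Omega_\eta=(1+\eta)\Omega.
\]
For small $\gamma$ we have $n^{-\kappa}\le s_*\le N^{-d-1}$. We will show that
enlarging $\Omega$ to $\Omega_\eta$ adds many eigenvalues, although it
increases each relevant eigenvalue by at most a constant factor.

In the \emph{fourth step of the proof} we show that w.o.p., for all
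$s\ge n^{-\kappa-1}$,
\begin{equation}
\label{emp}
\M(\mu_n,s)\le\M(\Omega,cs)\qquad\mbox{and}\qquad\M(\Omega,s)\le\M(\mu_n,cs).
\end{equation}
Take $\mathcal V$ from Lemma \ref{le1} b). For small $\gamma$ the ratio $n/J^d$
grows polynomially. On each of the $J^d$ cubes consider $J^d$ times the Gram
matrix in $L_2(\mu_n)$ of the monomials rescaled to this cube. Its size is
fixed, and the eigenvalues of its mean lie between two positive constants. By
Bernstein's inequality, w.o.p.\ all entries of all these matrices are within
$1/\log n$ of their means. Then $\|\cdot\|_{\mu_n}$ and $\|\cdot\|_\Omega$ are
equivalent on $\mathcal V$, with constants independent of $n$. Every $S\phi$ is
uniformly within $n^{-M}\|\phi\|_\nu$ of $\mathcal V$, and
$n^{-M}=o(\sqrt s)$. This implies (\ref{emp}).

In the \emph{fifth step of the proof} we show
\begin{equation}
\label{dil}
\M(\Omega_\eta,s)\le\M(\Omega,cs)\qquad(s\ge n^{-\kappa-1}).
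\end{equation}
Fix $x$ and $\theta=(u,v)$, and set $G(y)=g((1+\eta)x,(yu,v))$. For $j\ge1$ the
derivative $\partial_y^j\sigma(yz)=z^j\sigma^{(j)}(yz)$ is bounded uniformly in
$z\in\R$ and $y\in[\frac12,1]$. Therefore $|G^{(k)}|\le\ell_n$ on
$[\frac12,1]$, with no factor depending on $A$. The $k$-th difference of $G$
thus satisfies
\[
\Big|G(1)-\sum_{j=1}^k(-1)^{j+1}\binom kjG(1-j\eta)\Big|
\le\ell_n\eta^k\le n^{-M}
\]
for a large fixed $k$. Now $G(1-j\eta)=g(x,\Theta_j\theta)$, where $\Theta_j$
multiplies the vectors $u_i$ by $(1+\eta)(1-j\eta)$ and the biases $u_{i,0}$ by
$1-j\eta$, and leaves $v$ unchanged. Both factors are less than one and tend to
one. So $\Theta_j$ maps the support of $\nu$ into itself, and
$\det\Theta_j\ge1/2$. The image of the signed measure $\phi\,d\nu$ under
$\Theta_j$ therefore has a $\nu$--density $\mathcal T_j\phi$ with
$\|\mathcal T_j\phi\|_\nu^2\le2\|\phi\|_\nu^2$. The operator
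$\mathcal T=\sum_{j=1}^k(-1)^{j+1}\binom kj\mathcal T_j$ satisfies
\[
\|\mathcal T\|\le2^{k+1}\qquad\mbox{and}\qquad
|S\mathcal T\phi(x)-S\phi((1+\eta)x)|\le n^{-M}\|\phi\|_\nu.
\]
On a subspace where $\|S\phi\|_{\Omega_\eta}^2\ge s\|\phi\|_\nu^2$ we obtain
$\|S\mathcal T\phi\|_\Omega\ge\frac12\sqrt s\,\|\phi\|_\nu
\ge c\sqrt s\,\|\mathcal T\phi\|_\nu$. In particular $\mathcal T$ is injective
there, and (\ref{dil}) follows.

In the \emph{sixth step of the proof} we show, with
$N_0=\lfloor\eta N^d/2\rfloor$,
\begin{equation}
\label{gain}
\M(\Omega_\eta,sn^{-5\zeta})\ge\M(\Omega,s)+N_0/2
\qquad(n^{-\kappa-1}\le s\le N^{-d-1}).
\end{equation}
Since $\eta N\to\infty$, the shell $\Sigma=\Omega_\eta\setminus\Omega$ contains
the supports of $N_0$ of the functions $\psi(N\cdot-j)$. Let $z\in\R^{N_0}$
denote their coefficients. For $s'=n^{3\zeta}N^{-d-1}\ge s$, (\ref{count})
gives $\M(\Sigma,s')\le\ell_nn^{-3\zeta/2}N^d\le N_0/2$. Intersecting two
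spectral subspaces, we find a subspace $\mathcal U$ of dimension at least
$\M(\Omega,s)-N_0/2$ on which
\[
\|S\phi\|_\Omega^2\ge s\|\phi\|_\nu^2\qquad\mbox{and}\qquad
\|S\phi\|_\Sigma^2\le s'\|\phi\|_\nu^2.
\]
Take $\phi_z$ from Lemma \ref{le3} b) with $\epsilon=\zeta$. For
$\phi\in\mathcal U$ put $b=\|S(\phi+\phi_z)\|_{\Omega_\eta}$. The function
$\psi_{N,z}$ vanishes on $\Omega$ and has norm $cN^{-d/2}\|z\|$ on $\Sigma$.
Restricting to $\Omega$ and to $\Sigma$, respectively, we get
\[
\sqrt s\,\|\phi\|_\nu\le b+cn^{-M}\|z\|,\qquad
cN^{-d/2}\|z\|\le b+\sqrt{s'}\,\|\phi\|_\nu.
\]
As $N^{d/2}\sqrt{s'/s}\cdot n^{-M}\to0$, these inequalities imply
\[
\|z\|^2\le cN^ds'b^2/s\qquad\mbox{and}\qquad\|\phi\|_\nu^2\le4b^2/s.
\]
Hence $(\phi,z)\mapsto\phi+\phi_z$ is injective on $\mathcal U\times\R^{N_0}$,
and
\[
\|\phi+\phi_z\|_\nu^2\le c\,(1+n^\zeta N^{d+1}s')\,b^2/s\le cn^{4\zeta}b^2/s.
\]
This proves (\ref{gain}).

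Finally we apply (\ref{emp}), (\ref{gain}), (\ref{dil}) and again (\ref{emp}),
with constants $c\le1$. This gives
\[
\M(\mu_n,s_*)+N_0/2\le\M(\mu_n,cs_*n^{-5\zeta}).
\]
Since $5\zeta<\gamma/2$ and $N_0=Dn^{-(d+1)\zeta+o(1)}\ge2Dn^{-\gamma}$, we
have shown (\ref{goal}). \eop

\subsection{Proof of Theorem \ref{th1}}
Let $\gamma\le\epsilon/4$ be small. Let $s_j$ be the eigenvalues of $\Gamma$,
let $e_j$ be corresponding orthonormal eigenvectors, and put
$\mathbf Y=(Y_1,\dots,Y_n)^T$. For $b>0$ the ridge regression problem has the
value
\[
Q(b)=\min_a\big\{\|Y-h_a\|_n^2+b\|a\|^2\big\}
=\frac1n\sum_{j=1}^n\frac{b}{s_j+b}\,(e_j^T\mathbf Y)^2.
\]
Set $b_1=Dn^{-3\gamma}/3$ and $b_2=Dn^{-2\gamma}$.

In the \emph{first step of the proof} we show that w.o.p.
\begin{equation}
\label{Q}
Q(b_2)-Q(b_1)\ge cDn^{-1-\gamma}.
\end{equation}
When $b$ increases from $b_1$ to $b_2$, no factor $b/(s_j+b)$ decreases, and
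those with $s_j\in[3b_1,b_2]$ increase by at least $1/4$. So the difference is
at least $\|\Pi\mathbf Y\|^2/(4n)$, where $\Pi$ is the projection onto the
corresponding eigenvectors. Condition on the $X_i$ and on $\bw^{(0)}$, and let
$\varsigma_0=\inf\varsigma$. Then $\mathbf Y/\varsigma_0$ is distributed as a
standard normal vector plus an independent vector. Hence
$\|\Pi\mathbf Y\|^2/\varsigma_0^2$ is stochastically at least a $\chi^2$
variable with $\operatorname{rank}\Pi$ degrees of freedom. By Lemma \ref{le4}
this rank is w.o.p.\ at least $Dn^{-\gamma}$, which grows polynomially. This
gives (\ref{Q}).

In the \emph{second step of the proof} we assume that $E_n$ holds and that a
run with $\lambda t\ge n^\epsilon/D$ passes the tests. Then
$1/(2\lambda t)+\ell_n\le b_1$, and Lemma \ref{le2} a) yields
\[
F_n(\bw^{(t)})\le Q(b_1)+\ell_n/n\le F_0+1.
\]
Let $a$ be the outer weights of $\bw^{(t)}$. By (\ref{t3}) and
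Lemma \ref{le1} a),
\[
Q(b_2)\le\|Y-h_a\|_n^2+b_2\delta^2
\le F_n(\bw^{(t)})+\frac{\ell_n}n+b_2\delta^2
\le Q(b_1)+\ell_nDn^{-1-2\gamma}.
\]
This contradicts (\ref{Q}), and the first assertion follows.

It holds w.o.p.\ for the starting vectors of all rounds simultaneously. The
selected round passes the tests by Lemma \ref{le2} b), so
$\lambda_nt_n<n^\epsilon/D$. For small $\epsilon$ this is less than one, which
is possible only if $t_n=\bar t_n$. \eop

\subsection{Auxiliary results for the proof of Theorem \ref{th2}}
Define
\[
\F=\{T_\beta f_\bw:\|\bw-\bw^{(0)}\|\le2\delta\},\qquad
\mathcal H(\eta)=1+\min\Big\{A^d,\Big(\frac K{n\eta^2}\Big)^{d/(d+1)}\Big\}.
\]

\begin{lemma}
\label{le5}
Fix $\epsilon>0$. W.o.p., for every $\eta\ge1/n$ the class $\F$ can be covered
by $\exp(n^\epsilon\mathcal H(\eta))$ balls of radius $\eta+\ell_n/n$ in the
norm $\|\cdot\|_\infty$.
\end{lemma}

\pf By Lemma \ref{le1} a) it suffices to cover $\{h_a:\|a\|\le2\delta\}$ with
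radius $\eta$. For large $M$ each of these functions is within $\eta/2$ of a
ball of polynomial radius in the space $\mathcal V$ of Lemma \ref{le1} b). A
comparison of volumes bounds the logarithm of the covering number by
$cA^dn^{\gamma d}\log n$, where $\gamma>0$ is arbitrary.

For the other bound we use the dual Sudakov inequality (Ledoux and Talagrand
(1991), Section 3.3): if $|\cdot|_*$ is a seminorm on $\R^K$ and $Z$ is a
standard normal vector, the Euclidean unit ball can be covered by
$\exp(c(\EXP|Z|_*)^2/\eta^2)$ balls of $|\cdot|_*$--radius $\eta$.

By Lemma \ref{le1} c) and Bernstein's inequality, w.o.p.\
$\sum_k\omega_I(\theta_k^{(0)})^2\le\ell_nK/N$ for all $N\le K$ and all cubes
$I$. Take $N=\lceil(K/(n\eta^2))^{1/(d+1)}\rceil\le K$, and let
$\bar h_a(x)=h_a(x_I)$ for $x\in I$. The functions $\bar h_a$ have a cover of
radius $\eta/2$ and size $\exp(cN^d\log n)$. Put
$|a|_*=\|h_a-\bar h_a\|_\infty$. The Gaussian process $h_Z-\bar h_Z$ has
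variances at most $\ell_nK/N$. On each cube it is Lipschitz with constant
$\ell_nA\sqrt K\|Z\|$. Its supremum therefore exceeds its maximum on a suitable
grid of polynomial size by at most $\|Z\|/\sqrt K$, and we get
$\EXP|Z|_*\le\ell_n\sqrt{K/N}$. So the functions $h_a-\bar h_a$ have a cover of
radius $\eta/2$ whose size has logarithm at most
$\ell_n\delta^2K/(N\eta^2)\le\ell_nN^d$. \eop

\begin{lemma}
\label{le6}
Fix $\epsilon>0$. W.o.p., uniformly over $\PP$, all $f\in\F$ satisfy
\[
\Big|\|Y-f\|_n^2-\|Y-m\|_n^2-\|f-m\|_{\PROB_X}^2\Big|
\le\frac12\|f-m\|_{\PROB_X}^2+\frac{D}{n^{1-\epsilon}}.
\]
\end{lemma}

\pf For $|f|\le\beta$ put
$V_f=(|Y-f(X)|^2-|Y-m(X)|^2)1_{\{|Y|\le\beta\}}$, and let $W(f)$ be the sample
mean of $V_f$ minus its expectation. The indicator does not change the sample
mean on $E_n$, and it changes the expectation by at most $1/n$. So it suffices
to bound $|W(f)|$. Note that $|V_f-V_{f'}|\le4\beta|f(X)-f'(X)|$ and $V_m=0$.

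Condition on a starting vector for which Lemma \ref{le5} holds with
$\epsilon/2$. Let $\eta_j=2^{-j}\sqrt{D/n}$ for $j=0,\dots,j_0$, where
$1/n\le\eta_{j_0}<2/n$. For $f\in\F$ let $f_j$ be a nearest centre in the cover
belonging to $\eta_j$. We may assume $|f_j|\le\beta$. The definition of $D$
gives $\mathcal H(\eta_0)\le2D$, and $\eta^2\mathcal H(\eta)$ is increasing.
Bernstein's inequality for $f_0$, Hoeffding's inequality for the increments and
a union bound show that w.o.p., for all $f\in\F$ and $1\le j\le j_0$,
\begin{align*}
|W(f_0)|&\le\tfrac14\|f_0-m\|_{\PROB_X}^2+\ell_nn^{\epsilon/2}D/n,\\
|W(f_j)-W(f_{j-1})|&\le\ell_n\eta_j\sqrt{n^{\epsilon/2}\mathcal H(\eta_j)/n}
\le\ell_nn^{\epsilon/2}D/n.
\end{align*}
Moreover $|W(f)-W(f_{j_0})|\le\ell_n/n$ and
$\|f_0-m\|_{\PROB_X}^2\le2\|f-m\|_{\PROB_X}^2+8D/n$. Since $j_0=O(\log n)$,
adding these bounds completes the proof. \eop

\subsection{Proof of Theorem \ref{th2}}
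For round $i$ choose $\bw_i^*$, depending only on its starting vector, which
attains the infimum in the theorem up to $1/n$. Put
\[
U_i=\big(F_n(\bw_i^*)-\|Y-m\|_n^2\big)_+,\qquad U=\max_iU_i,\qquad
\varepsilon_n=D/n^{1-\epsilon}.
\]

In the \emph{first step of the proof} we bound $\EXP U$. Condition on the
starting vector and write $f=f_{\bw_i^*}-m$. Then
\[
U_i\le\|f\|_{\mu_n}^2+2\Big|\frac1n\sum_{j=1}^n(Y_j-m(X_j))f(X_j)\Big|.
\]
The average is centred. We have $|f|\le\sqrt K+C$, so splitting according to
$|Y|\le\beta$ and $|Y|>\beta$ bounds its variance by
$4\beta^2\|f\|_{\PROB_X}^2/n+n^{-2}$. Thus the conditional mean of $U_i$ is at
most $2\|f\|_{\PROB_X}^2+\ell_n/n$. Summing over the rounds gives
\begin{equation}
\label{U}
\EXP U\le c\log n\cdot\EXP\Big\{\inf_{\|\bw-\bw^{(0)}\|\le\delta/4}
\|f_\bw-m\|_{\PROB_X}^2\Big\}+\frac{\ell_n}{n}.
\end{equation}
With a common starting vector no summation is needed.

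In the \emph{second step of the proof} we bound the $L_2$ error by $U$.
W.o.p., $E_n$ holds and Lemma \ref{le6} applies in all rounds. Then, for
$\|\bw-\bw^{(0)}\|\le2\delta$,
\[
F_n(\bw)\ge\|Y-T_\beta f_\bw\|_n^2\ge\|Y-m\|_n^2
+\tfrac12\|T_\beta f_\bw-m\|_{\PROB_X}^2-\varepsilon_n.
\]
In particular $\Delta_i\le U+\varepsilon_n$, and Lemma \ref{le2} b) gives
\begin{equation}
\label{time}
\delta^2/(\lambda_nt_n)\le8U+9\varepsilon_n.
\end{equation}
Now apply Lemma \ref{le2} a) to the selected round $i$ and to $\bw_i^*$. We
obtain
\[
\tfrac12\|m_n-m\|_{\PROB_X}^2\le F_n(\bw^{(t_n)})-\|Y-m\|_n^2+\varepsilon_n
\le U+\frac{\delta^2}{32\lambda_nt_n}+2\varepsilon_n\le2U+3\varepsilon_n.
\]
On the exceptional event the $L_2$ error is at most $4\beta^2$. Together with
(\ref{U}) this proves the theorem. \eop

\subsection{An auxiliary result for the proof of Theorem \ref{th3}}

\begin{lemma}
\label{le7}
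Let $\phi\in L_2(\nu)$ and $b=\|\phi\|_\nu^2/K$. There is $a\in\R^K$, depending
on $\bw^{(0)}$, with $\EXP|h_a(x)-S\phi(x)|^2\le2b$ for all $x$ and
$\PROB\{\|a\|^2>b(\log n)^2\}\le e^{2-(\log n)^2}$.
\end{lemma}

\pf We may assume $b>0$. Let $a_k=\phi(\theta_k^{(0)})/K$ if the square of this
number is at most $b$, and $a_k=0$ otherwise. The variance of $h_a(x)$ is at
most $b$, and its bias is at most $\|\phi\|_\nu^2/(K\sqrt b)=\sqrt b$. The
variables $a_k^2/b\in[0,1]$ are independent and their means sum to at most one.
Hence $\EXP\exp(\|a\|^2/b)\le e^2$. \eop

\subsection{Proof of Theorem \ref{th3}}
Let $\gamma>0$ be small.

In the \emph{first step of the proof} we show the upper bound. For a
distribution in $\PP(p,C)$ the Taylor polynomial of $m$ of degree $q$ at zero
is bounded on $\Omega$ by a constant. So its coefficients are bounded, and
hence so are the derivatives of $m$ up to order $q$ on $\Omega'$. Multiplying
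$m$ by a smooth cutoff gives a $(p,c)$--smooth function $\tilde m$ which is
supported in $\Omega'$ and equals $m$ on $\Omega$.

Let $\chi$ be a real Schwartz function such that $\hat\chi$ is supported in the
unit ball and equals one near zero. For $N\ge1$ put
$\tilde m_N=\tilde m*N^d\chi(N\cdot)$. All moments of $\chi$ of positive order
vanish, so Taylor's formula gives $|\tilde m_N-\tilde m|\le cN^{-p}$. The rapid
decay of $\chi$ then gives $\|\tilde m_N-\tilde m\|_{\R^d}\le cN^{-p}$ as well.
It follows that $\|\tilde m_N-\tilde m_{N/2}\|_H\le cN^{(d+1)/2-p}$ for
$N\ge2$, and by telescoping
\[
\|\tilde m_N\|_H^2\le\ell_nN^{(d+1-2p)_+}\qquad(1\le N\le A).
\]
Take $N=n^{\alpha_1-\gamma}$. Then $N\le A$ and
$(\alpha_1-\gamma)(d+1-2p)_+<\kappa-1$. So Lemma \ref{le3} a) provides $\phi$
with
\[
\|S\phi-m\|_\infty\le cN^{-p}+1/n\qquad\mbox{and}\qquad
(\log n)^2\|\phi\|_\nu^2/K\le1/n\le\delta^2/16.
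\]
Use the vector $a$ of Lemma \ref{le7} if $\|a\|\le\delta/4$, and $a=0$
otherwise. This yields
\begin{equation}
\label{app}
\EXP\Big\{\inf_{\|\bw-\bw^{(0)}\|\le\delta/4}\|f_\bw-m\|_{\PROB_X}^2\Big\}
\le c\,\big(n^{-2p(\alpha_1-\gamma)}+n^{-1}\big).
\end{equation}
Theorem \ref{th2} and the trivial bound $4\beta^2$ now give the upper bound.

In the \emph{second step of the proof} we show the second assertion. Let
$2p\alpha_1\le1$, let $X$ be uniform on $\Omega$, and let $Y=m(X)$ with
\[
m=c_5\sum_{l=1}^\infty l^{-2}\,2^{-lp}\,\psi_{2^l,z^{(l)}}.
\]
Here the $z_j^{(l)}$, $j\in\{0,\dots,2^l-1\}^d$, are independent uniform signs,
as in the individual lower bounds in Chapter 3 of Gy\"orfi et al.\ (2002). The
functions $2^{-lp}\psi_{2^l,z^{(l)}}$ are $(p,c)$--smooth uniformly in $l$. So
for small $c_5$ every choice of signs gives a distribution in $\PP(p,C)$.

Choose $l$ with $N=2^l\in[n^{\alpha_1+\gamma},2n^{\alpha_1+\gamma})$. Fix the
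signs of the other levels and a function $f$. Bessel's inequality for the
orthogonal functions $\psi(N\cdot-j)$ shows
\[
\|f-m\|_{\PROB_X}^2\ge c\,l^{-4}N^{-2p-d}\sum_j|y_j-z_j^{(l)}|^2,
\]
where the $y_j$ do not depend on $z^{(l)}$. The summands are independent, and
each is at least one with probability at least $1/2$. By Hoeffding's inequality
there is $c_6>0$ such that $\eta=c_6l^{-2}N^{-p}$ satisfies
\begin{equation}
\label{ball}
\PROB\{\|f-m\|_{\PROB_X}\le3\eta\}\le\exp(-N^d/8).
\end{equation}
We have $\eta\ge\ell_n/n$, so by Lemma \ref{le5} the class $\F$ has w.o.p.\ a
cover of radius $2\eta$ and size $\exp(n^\epsilon\mathcal H(\eta))$. If
$\alpha_1=\alpha$, then $A^d=N^dn^{-\gamma d+o(1)}$. Otherwise $2p<d+1$ and
\[
K/(n\eta^2)=N^{d+1}n^{-\gamma(d+1-2p)+o(1)}.
\]
In both cases $n^\epsilon\mathcal H(\eta)=o(N^d)$ for small $\epsilon$. Apply
(\ref{ball}) to all centres. We conclude that w.o.p., with respect to the signs
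and the starting vectors, $m$ has distance at least $\eta$ from the classes
$\F$ of all rounds.

By Markov's inequality and the Borel--Cantelli lemma, for almost all signs the
conditional probability of this event is at least $1/2$ for all large $n$. Fix
signs for which this holds for all small rational $\gamma$. By
Lemma \ref{le2}, $m_n$ belongs w.o.p.\ to one of these classes. Hence the
expected $L_2$ error is at least $\eta^2/4=n^{-2p(\alpha_1+\gamma)+o(1)}$.

In the \emph{third step of the proof} we show that the worst case error is at
least $n^{-(1-d\alpha_2)_+-o(1)}$. Let
$N=\lfloor n^{\min\{\alpha_2,1/d\}-\gamma}\rfloor$. Let $X$ be uniform on the
points $j/N$, $j\in\{0,\dots,N-1\}^d$, and let $Y$ be independent of $X$ and
centred normal with a small fixed variance. Then $m=0$ and the distribution
belongs to $\PP(p,C)$. Let $z_j$ be the mean of the $Y_i$ with $X_i=j/N$. With
probability tending to one, $E_n$ holds, each point is observed between
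$n/(2N^d)$ and $2n/N^d$ times, and $\|z\|^2$ lies between two constant
multiples of $N^{2d}/n$. We condition on such data.

Since $N^{2d+1}\le n^{\kappa-3\gamma}$, Lemma \ref{le3} b) with
$\epsilon=\gamma$ gives $\|\phi_z\|_\nu^2/K\le n^{-1-\gamma}$. By
Lemma \ref{le7} and Markov's inequality, with probability tending to one there
is in every round a vector $a$ with $\|a\|\le\delta/4$ and
$\|h_a-\psi_{N,z}\|_{\mu_n}^2\le1/n$. As $\psi_{N,z}(j/N)=z_j$, we have for
all $\bw$
\[
F_n(\bw)=\|Y-\psi_{N,z}\|_n^2+\|f_\bw-\psi_{N,z}\|_{\mu_n}^2.
\]
Thus $\Delta_i\le1/n$ for all $i$. Lemma \ref{le2} now gives first
$\delta^2/(\lambda_nt_n)\le\ell_n/n$ and then
$\|f_{\bw^{(t_n)}}-\psi_{N,z}\|_{\mu_n}^2\le\ell_n/n$. The latter bound also
holds for $m_n$, because $|z_j|\le\beta$. Since $\PROB_X\le2\mu_n$,
\[
\|m_n-m\|_{\PROB_X}\ge N^{-d/2}\|z\|-\sqrt{\ell_n/n}\ge c\sqrt{N^d/n}.
\]
Let $\gamma\to0$. If $2p\alpha_1>1$, then $\rho=(1-d\alpha_2)_+$. So the second
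and the third step together give the lower bound in all cases. \eop

\subsection{Proof of Corollary \ref{co1}}
\textbf{a)} For $\kappa>1$, the inequality
$(\kappa-1)/(d+1-2p)_+\ge1/(2p+d)$ is equivalent to $\kappa\ge(2d+1)/(2p+d)$.
Hence $\alpha_1\ge1/(2p+d)$ if and only if $\alpha_2\ge1/(2p+d)$. Now
$\rho\ge2p/(2p+d)$ means $\alpha_1\ge1/(2p+d)\ge\alpha_2$. This is equivalent
to $\alpha_2=1/(2p+d)$, and in that case $\rho=2p/(2p+d)$.

\noindent\textbf{b)} Let $\kappa<1$. On $E_n$, Lemma \ref{le2} c) gives
$|m_n|\le\sqrt K\delta\to0$. So the error does not tend to zero if $Y$ is a
small nonzero constant.

Now let $1\le\kappa<\kappa^*$, so that $2p<d+1$. Fix
$\kappa'\in(\kappa,\kappa^*)$. Append independently initialized networks with
outer weight zero until there are $\lceil n^{\kappa'}\rceil$ networks. This
only enlarges the classes $\F$, and by Lemma \ref{le2} the estimate belongs
w.o.p.\ to one of them. Nothing else about $m_n$ was used in the second step of
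the proof of Theorem \ref{th3}. That step therefore applies with $\kappa'$, for
which $\alpha_1<1/(2p+d)$.

\noindent\textbf{c)} Theorem \ref{th1} gives $t_n=\bar t_n$ and the upper bound
on $\lambda_nt_n$. By (\ref{U}), (\ref{app}) and a),
$\EXP U\le n^{-2p/(2p+d)+o(1)}$. Markov's inequality and (\ref{time}) show, for
every $\epsilon>0$, that $1/(\lambda_nt_n)\le n^{d/(2p+d)+\epsilon}$ with
probability tending to one. \eop

\end{document}
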